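\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\XC}{\X_{\mathrm C}}
\newcommand{\XV}{\X_{\mathrm V}}
\newcommand{\QV}{\mathcal{Q}_{\mathrm V}}
\newcommand{\Qcrit}{\mathcal{Q}_{\mathrm{crit}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{One Identity, Two Sums:\\
A Short Proof that Penalties Recover Safety Constraints
in Entropy-Regularized Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Failure penalties often stand in for state constraints in reinforcement
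learning (RL). Massiani, von Rohr, Haverbeck, and Trimpe proved that this is
justified under entropy regularization: a large enough penalty makes the
optimal policy almost safe and arbitrarily close to the best safe policy.
We give a short proof of their theorem in its full generality. It consists of
summing the formula for the softmax policy twice, once along a single
trajectory and once over the actions of a single state. It takes no limit in
the penalty and needs no characterization of the admissible penalty functions.
It also yields an explicit sufficient penalty, which is logarithmic in both
tolerances.
\end{abstract}

\section{Introduction}

A penalty turns the requirement never to fail into a term of the reward.
Without entropy regularization, nothing is lost in this exchange once the
penalty is large enough~\cite{svf}. With it, the optimal policy gives positive
probability to every action, so one can only hope for an approximation. The
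main theorem of Massiani et al.~\cite[Theorem~2]{source} provides one: beyond a
finite penalty, the optimal policy takes each action leaving the viability
kernel with probability at most $\delta$, and it is within $\epsilon$ of the
optimal safe policy.

The proof in~\cite[Appendix~D.3]{source} has five stages. It characterizes the
admissible penalty functions, called dynamic indicators, in terms of
trajectories (Lemma~1 there), and deduces that leaving the kernel has a
positive minimal cost (Corollary~3). It then bounds the soft $Q$-values from
both sides (Lemma~2) and identifies their limit for infinite penalties as the
fixed point of another Bellman operator (Lemma~3). Finally, it passes this limit
through the softmax. The last two stages leave the penalty needed for a given
$\epsilon$ unspecified.

We work with the action probabilities directly, and two observations replace
these stages. First, a likely unsafe action extends to a deterministic policy
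\emph{all} of whose actions are likely. The definition of a dynamic indicator
applies to that policy as it stands, and a trajectory of likely actions cannot
pay a large penalty. Second, closeness to the optimal safe policy is a
\emph{consequence} of approximate safety, so it needs no convergence analysis.

\paragraph{Contributions}
We prove~\cite[Theorem~2]{source} with no added assumption and without using
any result of that paper. Specifically:
\begin{enumerate}
\item We bound the probability of unsafe actions by one sum along a trajectory.
\item We show by one sum over actions that, if unsafe actions have total
probability at most $\eta$ in each viable state, then the two optimal policies
differ by at most $\eta/(1-\gamma)$, where $\gamma$ is the discount factor.
\item We read off an explicit sufficient penalty and an exponential rate.
\end{enumerate}

Section~\ref{sec:related} places these arguments among earlier work.
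Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the setting, and
Section~\ref{sec:results} states the results. Appendix~\ref{app:proofs} contains
the complete proofs, including those of the two standard facts we rely on.

\section{Related work}\label{sec:related}

\paragraph{Penalties and safety in RL}
The setting and the theorem are those of~\cite{source}, which builds on
viability theory~\cite{aubin}; we know of no other proof of the theorem in the
literature. For unregularized problems, sufficient finite penalties are derived
in~\cite{svf,thomas} by comparing the best return of a failing trajectory with
the worst return of a safe one. Our first step makes the same comparison, on a
trajectory chosen according to the action probabilities.

\paragraph{Penalty methods in optimization}
A classical argument shows that cluster points of penalized optimizers solve
the constrained problem~\cite{luenberger}. It offers another route to the
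qualitative statement. That route requires uniqueness of the constrained
optimum on the kernel, continuity of the objective and the risk in the policy,
and the extraction of subsequences, and it gives no value for the penalty. In
our proof, the two facts that give uniqueness (Lemmas~\ref{lem:consistency}
and~\ref{lem:local}) are already all that is needed.

\paragraph{Identities for entropy-regularized RL}
The identity we use, and the idea of telescoping it along an arbitrary action
sequence, are due to Nachum et al.~\cite[Theorem~1 and Corollary~2]{nachum}.
Adamczyk et al.~\cite[Theorem~1]{adamczyk} show that the difference of two
optimal soft value functions solves a soft Bellman equation with one of the
optimal policies as its prior. Our equation~\eqref{eq:ratio} is a relation of
this kind, and evaluating such a relation at a maximizing state is a standard
device of dynamic programming. M\"uller and Cayci~\cite{mueller} obtain
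exponential rates in a different limit, that of a vanishing temperature. What
we add to these tools is the choice of trajectory in the first step and the
reduction of closeness to approximate safety in the second.

\section{Preliminaries}\label{sec:prelim}

We recall the setting of~\cite{source} together with two standard facts.

\subsection{Entropy-regularized RL}

Let $\X$ and $\A$ be finite sets of states and actions. Fix dynamics
$f:\X\times\A\to\X$, a reward $r:\X\times\A\to\R$, a discount factor
$\gamma\in(0,1)$, and a temperature $\alpha>0$. We abbreviate $x'=f(x,a)$.
A policy $\pi$ assigns a distribution $\pi(\cdot\mid x)$ on actions to each
state, and $\Pi$ denotes the set of policies. Deterministic policies are
identified with maps $d:\X\to\A$. If $(X_t,A_t)_{t\ge0}$ is the trajectory of
$\pi$ from $X_0=x$ and $\mathcal H$ is the Shannon entropy, the expected return
and cumulative entropy are
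\[
\bar G(x,\pi)=\E\sum_{t\ge0}\gamma^t r(X_t,A_t),\qquad
\bar S(x,\pi)=\E\sum_{t\ge0}\gamma^t\,\mathcal H\bigl(\pi(\cdot\mid X_t)\bigr).
\]
The first fact is the softmax formula for the optimal policy, in logarithmic
form~\cite[Theorem~1]{nachum}.

\begin{lemma}[Softmax identity]\label{lem:consistency}
Let each state have a nonempty set of allowed actions. Among the policies that
use only allowed actions, exactly one maximizes
$\bar G(x,\cdot)+\alpha\bar S(x,\cdot)$ for all $x$. This policy $\pi$ and the
optimal value $V$ satisfy, for every $x$ and every $a$ allowed at $x$,
\begin{equation}\label{eq:consistency}
\pi(a\mid x)>0\quad\text{and}\quad
\alpha\ln\pi(a\mid x)=r(x,a)+\gamma V(x')-V(x).
\end{equation}
\end{lemma}

\subsection{Viability}

Let $\XC\subset\X$ be a set of failure states.

\begin{definition}[Safety]
A policy is \emph{safe from $x$} if its trajectory from $x$ almost surely
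avoids $\XC$ at all times $t\ge1$. The \emph{viability kernel} $\XV$ consists of
the states from which some policy is safe. A policy is \emph{safe} if it is
safe from every $x\in\XV$, and $\Pi_{\mathrm V}$ is the set of such policies.
\end{definition}

The pairs $(x,a)\in\XV\times\A$ split into the \emph{viable set} $\QV$, where
$x'\in\XV$, and the \emph{critical set} $\Qcrit$, where $x'\notin\XV$. A policy
$\pi$ is \emph{$\delta$-safe} if $\pi\le\delta$ on $\Qcrit$. We call an action
$a$ \emph{safe at} $x\in\XV$ if $x'\in\XV\setminus\XC$, and \emph{unsafe}
otherwise. In particular, the action of a critical pair is unsafe. The second
fact is that safety can be checked one action at a time.

\begin{lemma}[Safety is local]\label{lem:local}
A policy that is safe from $x$ uses only safe actions at $x$. Every $x\in\XV$
has a safe action, and a policy is safe if, and only if, it uses only safe
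actions on $\XV$.
\end{lemma}

\begin{definition}[Dynamic indicator]\label{def:indicator}
The \emph{risk} associated with $c:\X\times\A\to\R_{\ge0}$ is
$\bar\rho(x,\pi)=\E\sum_{t\ge0}\gamma^t c(X_t,A_t)$. The function $c$ is a
\emph{dynamic indicator} if, for all $x\in\XV$ and $\pi\in\Pi$, we have
$\bar\rho(x,\pi)=0$ exactly when $\pi$ is safe from $x$.
\end{definition}

\section{Problem formulation}\label{sec:problem}

Fix any dynamic indicator $c$. We compare the constrained problem with its
relaxation by a penalty $p\ge0$:
\begin{align}
V^\star(x)&=\max_{\pi\in\Pi_{\mathrm V}}\ \bar G(x,\pi)+\alpha\bar S(x,\pi),
&&x\in\XV,\label{eq:constrained}\\
V_p(x)&=\max_{\pi\in\Pi}\ \bar G(x,\pi)+\alpha\bar S(x,\pi)-p\,\bar\rho(x,\pi),
&&x\in\X.\label{eq:penalized}
\end{align}
Lemma~\ref{lem:consistency} covers both. By Lemma~\ref{lem:local},
\eqref{eq:constrained} is the problem with state space $\XV$ in which the safe
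actions are allowed. Problem~\eqref{eq:penalized} allows all actions and has
reward $r-pc$. We denote their optimal policies by $\pi^\star$ and $\pi_p$
(written $\pi^\star_\alpha$ and $\pi^\star_{\alpha,p}$ in~\cite{source}). The
values of $\pi^\star$ outside $\XV$ play no role.

\begin{question}\label{q:safe}
Which penalty makes unsafe actions unlikely under $\pi_p$?
\end{question}
\begin{question}\label{q:close}
Once they are unlikely, how far can $\pi_p$ be from $\pi^\star$?
\end{question}

\section{Theoretical results}\label{sec:results}

\subsection{An explicit sufficient penalty}

The penalty depends on the spread of the reward and on the least risk of a
deterministic policy that starts with an unsafe action:
\[
\Delta=\max r-\min r,\qquad
\kappa=\min\bigl\{\bar\rho(x,d)\ :\ x\in\XV,\ d:\X\to\A,\
d(x)\text{ unsafe at }x\bigr\}.
\]
Each of these finitely many risks is positive by Lemma~\ref{lem:local} and
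Definition~\ref{def:indicator}, so $\kappa>0$. If no action is unsafe, we set
$\kappa=1$.

\begin{theorem}\label{thm:main}
For any $\delta,\epsilon,\alpha>0$, let
\[
\theta=\min\Bigl\{\delta,\ \frac1{|\A|},\
\frac{(1-\gamma)\epsilon}{|\A|}\Bigr\},
\qquad
p^\star=\frac{\Delta+\alpha\ln(1/\theta)}{(1-\gamma)\kappa}.
\]
For all $p>p^\star$, the policy $\pi_p$ gives each unsafe action probability
less than $\theta$, and
\[
\max_{\XV\times\A}|\pi_p-\pi^\star|<\epsilon.
\]
In particular, $\pi_p$ is $\delta$-safe and
$\max_{\QV}|\pi_p-\pi^\star|<\epsilon$, which is~\cite[Theorem~2]{source}.
\end{theorem}

\begin{proof}[Sketch of proof]
If an unsafe action had probability at least $\theta$, we could complete it to
a deterministic policy whose actions all do. Summing~\eqref{eq:consistency}
along its trajectory would give $p\le p^\star$. Next, \eqref{eq:consistency}
expresses $\pi_p/\pi^\star$ through $V_p-V^\star$. Summing over the safe actions
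of a state where this gap is largest shows that the gap is small. The full
proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Failure states in the kernel]
The definitions of~\cite{source} allow $\XC\cap\XV\neq\emptyset$. A pair in
$\QV$ may then be unsafe, and $c$ need not vanish on $\QV$: take
$\X=\A=\{0,1\}$, $\XC=\{1\}$, and $f(x,a)=c(x,a)=a$. The proof
in~\cite{source} uses $c=0$ on $\QV$, so it should be read with such pairs
counted as critical. Theorem~\ref{thm:main} covers both readings.
\end{remark}

\begin{remark}[Terminal failures]
The case where failure ends the episode~\cite[Remark~2]{source} is also covered.
Let failure states lead to an absorbing failure state with a single action and
$r=c=0$, where no entropy is collected. The proof applies unchanged, as it only
uses that each state has between one and $|\A|$ actions.
\end{remark}

\subsection{Safe modes and rate of approximation}

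The \emph{mode} of a policy chooses uniformly among its most probable actions.
The following makes~\cite[Corollary~2]{source} quantitative.

\begin{corollary}\label{cor:rate}
Suppose that $\theta_p=\exp\bigl((\Delta-(1-\gamma)\kappa p)/\alpha\bigr)$ is
less than $1/|\A|$. Then the mode of $\pi_p$ is safe, $\pi_p$ is
$\theta_p$-safe, and
$\max_{\XV\times\A}|\pi_p-\pi^\star|\le|\A|\,\theta_p/(1-\gamma)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta\in(\theta_p,1/|\A|)$ and
$\epsilon=|\A|\delta/(1-\gamma)$, so that $\theta=\delta$ and $p>p^\star$.
The bounds follow since $\delta$ is arbitrary. A most probable action has
probability at least $1/|\A|$, so on $\XV$ it is safe, and
Lemma~\ref{lem:local} applies.
\end{proof}

\paragraph{Conclusion on the questions}
For Question~\ref{q:safe}, a penalty that is affine in $\alpha\ln(1/\theta)$
pushes all unsafe actions below probability $\theta$. For
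Question~\ref{q:close}, the proof shows that $\pi_p$ differs from $\pi^\star$ by
at most $1/(1-\gamma)$ times the largest probability, over viable states, with
which it acts unsafely.

\section{Conclusion}

The approximation of safety constraints by penalties follows from two sums of
the softmax identity. Approximate safety is the only property that the penalty
has to enforce, since closeness to the constrained optimum follows from it. We
have favored a short argument over sharp constants and do not claim that
$p^\star$ is the least sufficient penalty. Whether the resulting policies are
provably robust to action noise, as the experiments of~\cite{source} suggest,
is a separate question that we do not address.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs of the standard facts}

The proof in~\cite{source} takes the softmax form of both optimal policies as
known. We include the two lemmas behind it so that nothing rests on a citation.

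\begin{proof}[Proof of Lemma~\ref{lem:consistency}]
We follow the usual argument; see~\cite{nachum} and~\cite[Lemma~26]{mei}.
Let $(TW)(x)=\alpha\ln\sum_a\exp\bigl((r(x,a)+\gamma W(x'))/\alpha\bigr)$, the
sum being over allowed actions. The map $T$ is monotone and
$T(W+k)=TW+\gamma k$ for constants $k$, so it is a contraction in the maximum
norm. With $V$ its fixed point, \eqref{eq:consistency} defines a policy $\pi$.
For any policy $\sigma$ using allowed actions, solving~\eqref{eq:consistency}
for $r$ and telescoping along the trajectory of $\sigma$ gives
\[
\bar G(x,\sigma)+\alpha\bar S(x,\sigma)
=V(x)-\alpha\,\E\sum_{t\ge0}\gamma^t\,
\mathrm{KL}\bigl(\sigma(\cdot\mid X_t)\,\|\,\pi(\cdot\mid X_t)\bigr).
\]
This is at most $V(x)$, with equality for all $x$ exactly when $\sigma=\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
If $\pi$ is safe from $x$ and $\pi(a\mid x)>0$, then $X_1=x'$ with positive
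probability. Hence $x'\notin\XC$ and, by the Markov property, $\pi$ is safe from
$x'$. So $a$ is safe at $x$. This also shows that every $x\in\XV$ has a safe
action. Conversely, a policy that uses only safe actions on $\XV$ and starts
there stays in $\XV\setminus\XC$ for all $t\ge1$, by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $p>p^\star$. The policy $\pi^\star$ is safe, so it has zero risk from every
state of $\XV$. As it uses every safe action, $c$ vanishes on safe actions. As
it is a candidate in~\eqref{eq:penalized} and entropy is nonnegative,
\begin{equation}\label{eq:lower}
V_p\ \ge\ V^\star\ \ge\ \frac{\min r}{1-\gamma}\qquad\text{on }\XV.
\end{equation}

\emph{Step 1: sum along a trajectory.}
Suppose that $\pi_p(a\mid x)\ge\theta$ for some $x\in\XV$ and some unsafe $a$.
Let $d$ choose $a$ at $x$ and a most probable action of $\pi_p$ at every other
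state. Since $\theta\le1/|\A|$, every action of $d$ has probability at least
$\theta$ under $\pi_p$. Sum~\eqref{eq:consistency} for $\pi_p$, whose reward is
$r-pc$, with weights $\gamma^t$ along the trajectory $(x_t,a_t)$ of $d$ from
$x$. The values telescope, and~\eqref{eq:lower} gives
\[
\frac{\alpha\ln\theta}{1-\gamma}
\ \le\ \sum_{t\ge0}\gamma^t\alpha\ln\pi_p(a_t\mid x_t)
\ =\ \bar G(x,d)-p\,\bar\rho(x,d)-V_p(x)
\ \le\ \frac{\Delta}{1-\gamma}-p\kappa .
\]
This says $p\le p^\star$, a contradiction. So every unsafe action has probability
less than $\theta$. The largest total probability $\eta$ of the unsafe actions
at a state of $\XV$ therefore satisfies $\eta<|\A|\theta\le(1-\gamma)\epsilon$.

\emph{Step 2: sum over actions.}
Let $D=(V_p-V^\star)/\alpha\ge0$ on $\XV$, and let $M=\max D$. Subtracting the
identities~\eqref{eq:consistency} for $\pi_p$ and $\pi^\star$ gives
\begin{equation}\label{eq:ratio}
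\pi_p(a\mid x)=\pi^\star(a\mid x)\,e^{\gamma D(x')-D(x)}
\qquad\text{for }x\in\XV\text{ and }a\text{ safe at }x.
\end{equation}
Summing over the safe actions at a state where $D=M$ yields
$1-\eta\le e^{-(1-\gamma)M}$. By Bernoulli's inequality,
\[
e^{-M}\ \ge\ (1-\eta)^{1/(1-\gamma)}\ \ge\ 1-\frac{\eta}{1-\gamma}.
\]
Since $0\le D\le M$, equation~\eqref{eq:ratio} also gives
$\pi_p\ge e^{-M}\pi^\star$ on safe actions, and this holds on unsafe ones
because $\pi^\star$ vanishes there. At each $x\in\XV$, the distributions
$\pi_p(\cdot\mid x)$ and $\pi^\star(\cdot\mid x)$ thus both consist of
$e^{-M}\pi^\star(\cdot\mid x)$ plus a nonnegative remainder of total mass
$1-e^{-M}$. Hence, on $\XV\times\A$,
\[
|\pi_p-\pi^\star|\ \le\ 1-e^{-M}\ \le\ \frac{\eta}{1-\gamma}\ <\ \epsilon.
\qedhere
\]
\end{proof}

\end{document}
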